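# A short proof of strong convergence for two momentum algorithms for the split common fixed point problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thong, Dung, Tham and Duong proved that two inertial self-adaptive algorithms converge strongly to the minimum-norm solution of a solvable split common fixed point problem, for demicontractive operators $S,T$ with $I-S$ and $I-T$ demiclosed at zero. We give one short, self-contained proof of both theorems. It rests on the variance identity for a convex combination and on the weak compactness of closed balls. It needs no preliminary bound on the iterates, no lemma on subsequences of real sequences, and no variational characterization of the metric projection. The relaxation parameters may even tend to zero, provided that the ratio of the regularization parameter to the relaxation parameter tends to zero.

2020 *Mathematics Subject Classification.* Primary 47H09; Secondary 47J25, 65K15.

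*Keywords.* Split common fixed point; demicontractive operator; inertial algorithm; minimum-norm solution.

## 1. Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces. Given closed convex sets $C\subset H_1$ and $Q\subset H_2$, the split feasibility problem asks for a point of $C$ that $A$ maps into $Q$. Its standard solution method is Byrne's CQ algorithm [4]. Censor and Segal [5] replaced $C$ and $Q$ by the fixed point sets of operators $S:H_1\to H_1$ and $T:H_2\to H_2$. This gives the split common fixed point problem (SCFP), whose solution set is

$$\Omega:=\{x\in Fix(S): Ax\in Fix(T)\}. \tag{1}$$

For demicontractive operators, Moudafi [9] obtained weak convergence by repeating the step $q\mapsto z$ given by

$$u=q-\tau A^*(I-T)Aq,\qquad z=(1-\lambda)u+\lambda Su, \tag{2}$$

with $\tau$ restricted in terms of $\|A\|$. Cui and Wang [7] removed the dependence on $\|A\|$ by choosing $\tau$ adaptively. Boikanyo [3] then obtained strong convergence by adding a Halpern step.

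Thong, Dung, Tham and Duong [11] apply (2), with an adaptive step size, at an inertial point $q_n=v_n+\alpha_n(v_n-v_{n-1})$ of the kind used in [1]. From the resulting point $z_n$ they compute either

$$v_{n+1}=(1-\xi_n)\rho_nv_n+\xi_nz_n \tag{3}$$

or

$$v_{n+1}=(1-\xi_n-\rho_n)v_n+\xi_nz_n. \tag{4}$$

Their Theorems 3.6 and 3.8 state that, under the hypotheses recalled in Section 3, both sequences converge strongly to the minimum-norm element $x^*$ of $\Omega$.

The proofs in [11] follow the usual pattern for such theorems. One first bounds the iterates. One then derives two recursions, one for the residuals and one containing $\langle x^*,x^*-v_{n+1}\rangle$. These are joined by a lemma on subsequences, such as that of Maingé [8] or that of Saejung and Yotkaew [10]; see [2, Lemma 3.1] for a recent lemma of this kind. Finally, the inner product is estimated through the variational inequality that characterizes $x^*$. A known shortcut divides the residuals by the anchoring parameter and so merges the two recursions. We recall it from work of Yao and coauthors on self-adaptive methods (see, e.g., [13, 14]). That route still uses the bound on the iterates and the variational inequality.

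We keep the shortcut but replace the inner product by $\|x^*\|^2-\|v_{n+1}\|^2$. This term is positive only when $v_{n+1}$ lies in the open ball of radius $\|x^*\|$ about the origin. That ball is bounded and contains no solution, and these two facts take the place of the two remaining steps. Differences of squared norms are familiar in Tikhonov regularization. The closest model known to us is the treatment of the regularized subgradient flow by Cominetti, Peypouquet and Sorin [6].

This note does three things:

1. It writes (3) and (4) as one algorithm.
2. It proves both theorems of [11], under their original hypotheses, from a single recursion.
3. It replaces the hypothesis $\inf_n\xi_n>0$ by the weaker condition $t_n/\xi_n\to0$, where $t_n$ is the weight that the update gives to the origin.

Section 2 fixes notation, Section 3 contains the proof, and Section 4 gives an example concerning the condition $t_n/\xi_n\to0$.

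## 2. Preliminaries

Let $H$ be a real Hilbert space. We write $\to$ for strong and $\rightharpoonup$ for weak convergence. For a finite convex combination $\bar x=\sum_iw_ix_i$ and any $p\in H$, the variance identity reads

$$\|\bar x-p\|^2=\sum_iw_i\|x_i-p\|^2-\sum_iw_i\|x_i-\bar x\|^2. \tag{5}$$

To verify it, expand $\|(x_i-\bar x)+(\bar x-p)\|^2$ and use $\sum_iw_i(x_i-\bar x)=0$.

**Definition 2.1.** *For $V:H\to H$, the operator $I-V$ is demiclosed at zero if $x_n\rightharpoonup x$ and $x_n-Vx_n\to0$ together imply $Vx=x$.*

**Definition 2.2.** *Let $\kappa\in[0,1)$. An operator $V:H\to H$ with a fixed point is $\kappa$-demicontractive if $\|Vx-p\|^2\le\|x-p\|^2+\kappa\|x-Vx\|^2$ for all $x\in H$ and $p\in Fix(V)$. After expansion, this inequality becomes*

$$(1-\kappa)\|x-Vx\|^2\le2\langle x-Vx,x-p\rangle. \tag{6}$$

By the Cauchy–Schwarz inequality, (6) gives

$$\|x-Vx\|\le\frac{2}{1-\kappa}\|x-p\|. \tag{7}$$

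A point $p$ that satisfies (6) for every $x$ is a fixed point, as the choice $x=p$ shows. Since (6) is affine in $p$, the set $Fix(V)$ is therefore closed and convex.

## 3. Strong convergence results

The hypotheses on the problem are those of [11].

**Condition 3.1.** *The set $\Omega$ in (1) is nonempty.*

**Condition 3.2.** *$S$ is $\beta$-demicontractive and $T$ is $\mu$-demicontractive, where $\beta,\mu\in[0,1)$. Both $I-S$ and $I-T$ are demiclosed at zero.*

**Condition 3.3.** *$A$ is linear and bounded, with adjoint $A^*$.*

Under these conditions $\Omega$ is nonempty, closed and convex, so it has a unique element $x^*$ of minimum norm.

**Algorithm 3.4.**

**Initialization:** Choose $\lambda\in(0,1-\beta)$, $\gamma\in(0,1)$, $\alpha>0$, points $v_0,v_1\in H_1$, and positive sequences $\{t_n\},\{\xi_n\},\{\epsilon_n\}$ with

$$t_n+\xi_n\le1,\qquad\sum_{n=1}^\infty t_n=\infty,\qquad\frac{t_n}{\xi_n}\to0,\qquad\frac{\epsilon_n}{t_n}\to0. \tag{8}$$

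**Iterative Steps:** For $n=1,2,\dots$ do the following.

**Step 1.** Put $\alpha_n=\min\{\alpha,\epsilon_n/\|v_n-v_{n-1}\|\}$, with $\alpha_n=\alpha$ if $v_n=v_{n-1}$, and

$$q_n=v_n+\alpha_n(v_n-v_{n-1}),\qquad r_n=(I-T)Aq_n,\qquad N_n=\|q_n-Sq_n\|^2+\|A^*r_n\|^2.$$

Put $\tau_n=\gamma(1-\mu)\|r_n\|^2/N_n$, with $\tau_n=0$ if $N_n=0$.

**Step 2.** Compute

$$u_n=q_n-\tau_nA^*r_n,\qquad z_n=(1-\lambda)u_n+\lambda Su_n,\qquad v_{n+1}=(1-\xi_n-t_n)v_n+\xi_nz_n.$$

**Remark 3.5.** If $N_n=0$, then (6) gives $(1-\mu)\|r_n\|^2\le2\langle A^*r_n,q_n-x^*\rangle=0$, as observed in [11]. Hence, for every $n$,

$$\tau_nN_n=\gamma(1-\mu)\|r_n\|^2. \tag{9}$$

The algorithms of [11] include stopping tests, and their convergence theorems concern runs that do not stop. Omitting the tests leaves such runs unchanged.

**Theorem 3.6.** *Under Conditions 3.1–3.3, the sequence $\{v_n\}$ of Algorithm 3.4 converges strongly to the minimum-norm element $x^*$ of $\Omega$.*

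*Proof.* Put $d_n=\|v_n-x^*\|$ and $e_n=(1-\mu)\tau_n\|r_n\|^2$. By (9),

$$\|u_n-q_n\|^2\le\tau_n^2N_n=\gamma e_n,\qquad\gamma(1-\mu)^2\|r_n\|^4=e_nN_n. \tag{10}$$

Define the nonnegative numbers

$$D_n=(1-\gamma)e_n+\lambda(1-\beta-\lambda)\|u_n-Su_n\|^2,\qquad E_n=\|v_{n+1}\|^2+\frac{\xi_n}{t_n}\big(D_n+\|z_n-v_{n+1}\|^2\big).$$

**Claim 1.** For every $n\ge1$,

$$d_{n+1}^2\le\Big(1-\frac{t_n}2\Big)d_n^2+t_n\Big[\|x^*\|^2-E_n+\frac{2\epsilon_n^2}{t_n^2}\Big]. \tag{11}$$

Inequality (6) for $T$, together with (10), gives

$$\|u_n-x^*\|^2=\|q_n-x^*\|^2-2\tau_n\langle r_n,Aq_n-Ax^*\rangle+\|u_n-q_n\|^2\le\|q_n-x^*\|^2-(1-\gamma)e_n.$$

Since $\|q_n-v_n\|\le\epsilon_n$, inequality (6) for $S$ then gives

$$\|z_n-x^*\|^2=\|u_n-x^*\|^2-2\lambda\langle u_n-Su_n,u_n-x^*\rangle+\lambda^2\|u_n-Su_n\|^2\le(d_n+\epsilon_n)^2-D_n.$$

The point $v_{n+1}$ is the convex combination of $v_n,z_n,0$ with weights $1-\xi_n-t_n,\ \xi_n,\ t_n$. Apply (5) with $p=x^*$ and discard the nonpositive term containing $\|v_n-v_{n+1}\|^2$:

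$$\begin{aligned}
d_{n+1}^2&\le(1-\xi_n-t_n)d_n^2+\xi_n\|z_n-x^*\|^2+t_n\|x^*\|^2-\xi_n\|z_n-v_{n+1}\|^2-t_n\|v_{n+1}\|^2\\
&\le(1-t_n)(d_n+\epsilon_n)^2+t_n\big(\|x^*\|^2-E_n\big).
\end{aligned}$$

This proves (11), because for $0<t<1$ Young's inequality yields

$$(1-t)(d+\epsilon)^2\le(1-t)\Big[\Big(1+\frac t2\Big)d^2+\Big(1+\frac2t\Big)\epsilon^2\Big]\le\Big(1-\frac t2\Big)d^2+\frac{2\epsilon^2}t.$$

**Claim 2.** $\liminf_{n\to\infty}E_n\ge\|x^*\|^2$.

Otherwise $E_n\le R^2$ along a subsequence, for some $R$ with $0\le R<\|x^*\|$. There $\|v_{n+1}\|\le R$, so after thinning the subsequence we have $v_{n+1}\rightharpoonup w$ with $\|w\|\le R$. For the rest of this claim, $n$ runs through this subsequence. By (8),

$$D_n+\|z_n-v_{n+1}\|^2\le R^2\,\frac{t_n}{\xi_n}\to0.$$

Thus $e_n\to0$, $z_n-v_{n+1}\to0$ and $u_n-z_n=\lambda(u_n-Su_n)\to0$, while $q_n-u_n\to0$ by (10). It follows that $u_n\rightharpoonup w$, $q_n\rightharpoonup w$ and $Aq_n\rightharpoonup Aw$.

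Since $q_n$ is bounded, so is $N_n$, by (7) for $S$ and $T$. The second relation in (10) now gives $(I-T)Aq_n=r_n\to0$. Demiclosedness yields $Sw=w$ and $TAw=Aw$. So $w\in\Omega$ and $\|w\|<\|x^*\|$, a contradiction.

**Claim 3.** $d_n\to0$.

Fix $\delta>0$. By Claim 2 and (8), there is an $m$ such that the square bracket in (11) is at most $\delta/2$ for all $n\ge m$. For these $n$,

$$d_{n+1}^2-\delta\le\Big(1-\frac{t_n}2\Big)(d_n^2-\delta)\le\dots\le(d_m^2-\delta)\prod_{k=m}^n\Big(1-\frac{t_k}2\Big).$$

The product tends to zero because $\sum t_k=\infty$. Hence $\limsup d_n^2\le\delta$ for every $\delta>0$. □

We now read off the two theorems of [11].

**Corollary 3.7** ([11, Theorems 3.6 and 3.8]). *Suppose that Conditions 3.1–3.3 hold. Take $\lambda,\gamma,\alpha,v_0,v_1$ and the formulas for $q_n,u_n,z_n$ from Algorithm 3.4. Let $\rho_n\in(0,1)$, $\epsilon_n>0$ and $a>0$, and assume one of the following.*

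*(i) The update is (3), $a\le\xi_n\le\frac12$, $\rho_n\to1$, $\sum(1-\rho_n)=\infty$ and $\epsilon_n/(1-\rho_n)\to0$.*

*(ii) The update is (4), $a\le\xi_n\le1-\rho_n$, $\rho_n\to0$, $\sum\rho_n=\infty$ and $\epsilon_n/\rho_n\to0$.*

*Then $v_n\to x^*$.*

*Proof.* In case (i), take $t_n=(1-\xi_n)(1-\rho_n)$. Then $1-\xi_n-t_n=(1-\xi_n)\rho_n$ and $\frac12(1-\rho_n)\le t_n\le1-\rho_n$. In case (ii), take $t_n=\rho_n$. In both cases the update is that of Algorithm 3.4, and (8) holds, with $t_n/\xi_n\le t_n/a\to0$. □

**Remark 3.8.** The estimates for $u_n$ and $z_n$ in Claim 1 are the standard ones for the step (2); compare [7, 9, 11]. Claim 3 is the usual proof of Xu's lemma on recursive inequalities [12]. The simplification comes from applying (5) with the origin as one of the three points. This places $\|v_{n+1}\|^2$ and all the residuals in the single quantity $E_n$. One upper bound on $E_n$ then supplies a weak limit point, shows that it solves the SCFP, and bounds its norm.

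## 4. An example

The condition $t_n/\xi_n\to0$ cannot be replaced by a positive upper bound on this ratio, however small. Take $H_1=H_2=\mathbb R$, $A=T=I$ and $S\equiv1$. Conditions 3.1–3.3 hold with $\beta=\mu=0$, and $\Omega=\{1\}$. For any $c>0$, put

$$t_n=\frac1{(1+c)(n+1)},\qquad\xi_n=ct_n,\qquad\epsilon_n=t_n^2,\qquad v_0=v_1=\ell:=\frac{\lambda c}{1+\lambda c}.$$

All of (8) holds, except that $t_n/\xi_n=1/c$. If $v_{n-1}=v_n=\ell$, then $q_n=u_n=\ell$ and

$$v_{n+1}=\ell+t_n\big(\lambda c-(1+\lambda c)\ell\big)=\ell.$$

So the sequence stays at $\ell\notin\Omega$.

With $\rho_n=t_n$, the example also shows that the hypothesis $\{\xi_n\}\subset(a,b)\subset(0,1-\rho_n)$ in [11, Algorithm 3.7] must be read with $a>0$, as we did in Corollary 3.7(ii).

## 5. Conclusions

Both strong convergence theorems of [11] follow from the recursion (11) and one weak compactness argument in a fixed ball. The proof dispenses with the boundedness step, the second recursion, the subsequence lemma and the variational inequality for $x^*$. Under (8), it also covers relaxation parameters that tend to zero.
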